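# Convexification of Nonsmooth Max-Functions by a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton-type methods for minimax problems have convex subproblems when every smooth piece has a positive definite Hessian. This property depends on the coordinates. We study when a maximum of finitely many $C^2$ functions can be made convex on a bounded sublevel set by a change of variables. First, we prove that it becomes strongly convex in bi-Lipschitz coordinates if and only if it has a single stationary point in this set and grows quadratically there. Neither independence of the gradients nor strict complementarity is assumed. Then we consider differentiable coordinates, combined with an exponential rescaling of the values. Here a further obstruction appears, which is described by matrix-valued Lagrange multipliers. We obtain an exact criterion for the active pieces to have positive definite Hessians in some $C^2$ coordinates. A weaker criterion is sufficient for strong convexity in $C^1$ coordinates, and it is necessary when the gradients carrying multipliers are distinct vertices of their convex hull. Under the $C^2$ criterion we construct a superlinearly convergent method with convex subproblems. Finally, we give a function of four variables which satisfies the strong second-order condition for every multiplier but is not quasiconvex in any $C^1$ coordinates.

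**Keywords** Nonsmooth analysis · Minimax problems · Hidden convexity · Morse lemma · Coexhausters

**Mathematics Subject Classification** 49J52 · 90C47 · 90C26 · 65K05

## 1 Introduction

Near a nondegenerate minimizer a smooth function is convex, so Newton's method works there with convex models. For nonsmooth functions the corresponding models are given by the second-order approximations of Demyanov and Rubinov [1]. Abbasov [2] proposed a method for the case where the model is a maximum of finitely many positive definite quadratics; related methods for minimax problems appear in [3, 4]. This assumption is restrictive. A maximum of smooth functions may be nonconvex in every neighborhood of a perfectly regular minimizer, and a nonlinear change of variables can destroy the definiteness of its pieces. It is therefore natural to ask which max-functions are convex in suitable coordinates.

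Convexification by a transformation of the values goes back to Fenchel [5]. Transformations of the variables were studied by Ben-Tal [6], and they led Craven [7] to the notion of invexity. The existence of such a transformation is now used as a hypothesis under the name of hidden convexity [8]. For smooth functions the question is treated by the Morse lemma and its global versions; see, for example, [9].

For max-functions there are the local normal forms of Jongen and Pallaschke [10] and of Agrachev, Pallaschke and Scholtes [11]. They take differences of the pieces as coordinates, and they require affinely independent gradients and strict complementarity. Rockafellar [12] obtains hidden convexity of another kind from augmented Lagrangians. Quadratic growth alone does not provide a locally convex augmented Lagrangian, as Anitescu showed [13].

We answer the question on a whole bounded sublevel set, for finitely many $C^2$ pieces. In every case the function must have a single stationary point in this set. The remaining condition is a second-order condition at that point, and it depends on the regularity of the coordinates.

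For bi-Lipschitz coordinates, the condition is exactly quadratic growth (Theorem 3.1). This is a Morse lemma for minimizers with no assumption on the configuration of the gradients. For $C^2$ coordinates and exponential rescaling, which lead to the class considered in [2], it is exactly an inequality for matrix-valued multipliers (Theorem 4.1). For $C^1$ coordinates, the same inequality restricted to a subspace is sufficient, and under a nonredundancy assumption on the gradients it is necessary (Theorem 4.2). In Sect. 5 we extend the method of [2] to the functions of Theorem 4.1 and show by examples that the three classes are different.

## 2 Preliminary Information

Let $I$ be a finite set, $f_i\in C^2(\mathbb R^n)$ and $f=\max_{i\in I}f_i$. Fix a point $x_0$ which is not a minimizer. Throughout the paper we assume that the set
$$P=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$$
is bounded. Put $I(x)=\{i:f_i(x)=f(x)\}$. A point $x$ is *stationary* if $0\in\operatorname{conv}\{\nabla f_i(x):i\in I(x)\}$.

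We write $A[h]=\langle Ah,h\rangle$, and $g'[h]$, $g''[h]$ for the first and second derivatives of $g$ along $h$. The letter $C$ denotes positive constants which may change from line to line. By Taylor's formula,
$$f(x+\Delta)=f(x)+\max_{i\in I}\Big(a_i(x)+\langle v_i(x),\Delta\rangle+\tfrac12A_i(x)[\Delta]\Big)+o(|\Delta|^2),\tag{1}$$
where $a_i=f_i-f$, $v_i=\nabla f_i$ and $A_i=\nabla^2f_i$.

**Definition 2.1** Consider homeomorphisms $\Phi$ of an open subset of $\mathbb R^n$ onto an open neighborhood of $P$ such that $Q=\Phi^{-1}(P)$ is convex. The function $f$ is called

- *Lipschitz convexifiable* if $f\circ\Phi$ is strongly convex on $Q$ for some locally bi-Lipschitz $\Phi$;
- *$C^1$-convexifiable* if $e^{cf\circ\Phi}$ is strongly convex on $Q$ for some $C^1$ diffeomorphism $\Phi$ and some $c>0$;
- *smoothly convexifiable* if, for some $C^2$ diffeomorphism $\Phi$ and some $c>0$, the Hessian of $e^{cf_i\circ\Phi}$ at $z$ is positive definite whenever $z\in Q$ and $i\in I(\Phi(z))$.

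In the last case, write (1) for $e^{cf\circ\Phi}$ and add a large multiple of $|a_i|\,\mathrm{Id}$ to each $A_i$. All the matrices become positive definite on $Q$. The model changes by $O(|\Delta|^3)$, since only indices with $a_i=O(|\Delta|)$ attain the maximum. Thus we obtain on $Q$ an expansion of the kind required in [2].

Let $x_*$ be a minimizer of $f$ and $I_*=I(x_*)$. From now on $v_i$ and $A_i$ without an argument are taken at $x_*$. Define
$$\Lambda=\Big\{\lambda\in\mathbb R_+^{I_*}:\ \sum\lambda_i=1,\ \sum\lambda_iv_i=0\Big\},\qquad L_\lambda=\sum\lambda_if_i.$$
Let $I_0$ be the union of the supports of all $\lambda\in\Lambda$, and put
$$V=\operatorname{span}\{v_i:i\in I_0\},\qquad U=V^\perp.$$
Some multiplier has support $I_0$. This fact and Tucker's theorem of the alternative give $\gamma>0$ and $d\in U$ such that
$$\max_{i\in I_0}\langle v_i,y\rangle\ge\gamma|y|\quad(y\in V),\qquad \langle v_j,d\rangle>0\quad(j\in I_*\setminus I_0).\tag{2}$$

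The function $f$ has *quadratic growth* at $x_*$ if $f(x)-f(x_*)\ge\mu|x-x_*|^2$ near $x_*$ for some $\mu>0$. The classical equivalent form is that every nonzero critical direction $h$ admits $\lambda\in\Lambda$ with $\sum\lambda_iA_i[h]>0$; see [14].

**Definition 2.2** A *matrix multiplier* is a nonzero family $(X_i)_{i\in I_*}$ of symmetric positive semidefinite $n\times n$ matrices such that
$$\sum_i X_i[h]\,v_i=0\qquad\text{for all }h\in\mathbb R^n.$$

Note that $X_i=0$ for $i\notin I_0$. We shall use two conditions, the first of which implies the second.

- **(M)** $\sum\operatorname{tr}(A_iX_i)>0$ for every matrix multiplier with $X_iv_i=0$ for all $i$.
- **(M$_U$)** $\sum\operatorname{tr}(A_iX_i)>0$ for every matrix multiplier whose matrices have ranges in $U$.

Quadratic corrections of the following kind occur in Craven's local analysis of invexity [7].

**Lemma 2.1** *Let $T_i\subset\mathbb R^n$, $i\in I_*$, be subspaces. The following statements are equivalent.*

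(a) *There is a homogeneous quadratic map $B:\mathbb R^n\to\mathbb R^n$ such that $A_i[h]+\langle v_i,B[h]\rangle>0$ for all $i$ and all $h\in T_i\setminus\{0\}$.*

(b) *$\sum\operatorname{tr}(A_iX_i)>0$ for every matrix multiplier with $\operatorname{range}X_i\subset T_i$.*

*Proof* As $B$ varies, the families $(A_i+\langle v_i,B\rangle)|_{T_i}$ fill an affine subspace. By the separation theorem, it misses the open cone of positive definite families if and only if there is a nonzero family $X_i\succeq0$ with ranges in $T_i$ such that
$$\sum\operatorname{tr}\big((A_i+\langle v_i,B\rangle)X_i\big)\le0\quad\text{for all }B.$$
This means that $\sum\operatorname{tr}(A_iX_i)\le0$ and that the part linear in $B$ vanishes. The latter is the equation of Definition 2.2. □

A *support* of a function $G$ at $z$ is a $C^2$ function which does not exceed $G$ near $z$ and equals $G$ at $z$.

**Lemma 2.2** *Let $G$ be continuous on a convex set. Suppose that at every point $z$, except possibly one local minimizer, $G$ has a support whose Hessian at $z$ is at least $\mu\,\mathrm{Id}$. Then $G-\frac\mu2|\cdot|^2$ is convex.*

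*Proof* Restrict $G$ to a segment whose interior avoids the exceptional point, and let $\mu'<\mu$. The supports show that $G-\frac{\mu'}2|\cdot|^2$ minus an affine function has no interior local maximum. Hence this function is convex on the segment. On a line through the exceptional point, the left derivative of $G$ at that point is nonpositive and the right derivative is nonnegative. So convexity persists across it. Now let $\mu'\to\mu$. □

**Lemma 2.3**

(a) *If $f$ is convexifiable in any of the three senses, then it has exactly one stationary point in $P$ and has quadratic growth there.*

(b) *Let $x_*$ be the only stationary point in $P$. Then there are $t_1>f(x_0)$, a bounded open set $O\supset P$ with $f<t_1$ in $O$ and $f=t_1$ on $\partial O$, and a $C^\infty$ vector field $Y$ on $\mathbb R^n\setminus\{x_*\}$ with bounded support, such that*
$$\langle\nabla f_i(x),Y(x)\rangle>0\qquad(x\in\overline O\setminus\{x_*\},\ i\in I(x)).\tag{3}$$
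*Near $x_*$, the field $Y$ may be prescribed to be any smooth field satisfying (3).*

*Proof* (a) In each case $f\circ\Phi$ or $e^{cf\circ\Phi}$ is strongly convex on $Q$; in the third case this follows from Lemma 2.2. This function grows quadratically at its unique minimizer. At any other point it has a negative derivative toward the minimizer. Since $\Phi$ is Lipschitz on $Q$, the function $f$ has quadratic growth, and $f(x')\ge f(x)-o(|x'-x|)$ fails at every $x\in P\setminus\{x_*\}$. Such a point is not stationary.

(b) The set of stationary points is closed, and $x_*$ is interior to $P$. Hence $P$ has a bounded open neighborhood $N$ whose closure contains no other stationary point. Take $f(x_0)<t_1<\min_{\partial N}f$ and $O=N\cap\{f<t_1\}$. Near every nonstationary point some constant field satisfies (3). Since (3) is convex in $Y$, a partition of unity completes the proof. □

We shall also use the compactness argument of Finsler's lemma: if $a$ and $p\ge0$ are continuous on a compact set and $a>0$ wherever $p=0$, then $a+cp>0$ for all large $c$.

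## 3 Lipschitz Changes of Variables

In this section we show that the necessary conditions of Lemma 2.3(a) are sufficient for Lipschitz coordinates.

**Theorem 3.1** *The function $f$ is Lipschitz convexifiable if and only if it has exactly one stationary point in $P$ and has quadratic growth at that point.*

*Proof* Only sufficiency remains to be proved. Let $x_*=0$ and $f(0)=0$. In Steps 1–3 we work near $0$, so we may assume that $I=I_*$ and $f(x)\ge2\mu|x|^2$.

Let $\mathcal Q$ consist of the function $\mu|x|^2$ and the Lagrangians $L_\lambda$ for the vertices $\lambda$ of $\Lambda$. Every $q\in\mathcal Q$ satisfies $q(0)=0$ and $\nabla q(0)=0$. Put
$$F=\max_{q\in\mathcal Q}q,\qquad D_i=f_i-F,\qquad D=f-F=\max_iD_i.$$
Then $\mu|x|^2\le F\le C|x|^2$ and $D\ge0$. We first convexify $F$, then show that a small weighted multiple of $D$ can be added without losing convexity, and finally restore the full term $D$ by another change of variables.

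*Step 1. Convexification of $F$.* Choose $K>0$ such that $\nabla^2q(0)+2K\,\mathrm{Id}\succeq2\,\mathrm{Id}$ for all $q\in\mathcal Q$. Define
$$s(x)=\Big(\frac{F(x)}{F(x)+K|x|^2}\Big)^{1/2},\qquad\Theta(x)=s(x)x,\qquad\Theta(0)=0.$$
Define $s_q$ and $\Theta_q$ in the same way with $q$ in place of $F$. We have $s_0\le s<1$ for a constant $s_0>0$.

If $q(x)=F(x)$, then $|\nabla q(x)|\le C|x|$ and $\langle\nabla q(x),x\rangle=2q(x)+o(|x|^2)$ give
$$|\nabla s_q(x)|\le C/|x|,\qquad\langle\nabla s_q(x),x\rangle=o(1)\quad(x\to0).\tag{4}$$
Hence $\Theta$ is Lipschitz, it preserves rays, and $|\Theta|$ increases along each ray at rate at least $s_0/2$.

Take $x=re$ and $x'=r'e'$ with unit vectors $e,e'$ and $r\le r'$. Then
$$s_0r|e-e'|\le|\Theta(x)-\Theta(x')|,\qquad \tfrac{s_0}2(r'-r)\le|\Theta(x)-\Theta(x')|+Cr|e-e'|.$$
So $\Theta$ is a bi-Lipschitz map between neighborhoods of $0$. Put $H=F\circ\Theta^{-1}$. For $z=\Theta(x)\ne0$, the definition of $s$ gives
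$$H(z)\big(1-s(x)^2\big)=K|z|^2.\tag{5}$$

Fix a small $\bar x\ne0$, a function $q\in\mathcal Q$ with $q(\bar x)=F(\bar x)$, and $\bar z=\Theta(\bar x)$. We claim that $\Theta_q$ is invertible near $\bar x$ and that $H_q=q\circ\Theta_q^{-1}$ is a support of $H$ at $\bar z$ with
$$\nabla^2H_q(\bar z)\succeq\mathrm{Id},\qquad|\nabla H_q(\bar z)|\le C|\bar z|.\tag{6}$$

To prove (6), rescale by $r=|\bar x|$. As $r\to0$, the functions $r^{-2}q(r\,\cdot)$ converge in $C^2$ on bounded sets to the form $q_0=\frac12\nabla^2q(0)[\cdot]$. The point $\bar x/r$ stays in the compact set $\{|x|=1,\ q_0\ge\mu/2\}$. By homogeneity, $\Theta_{q_0}$ is a diffeomorphism of the cone $\{q_0>0\}$, and
$$q_0\circ\Theta_{q_0}^{-1}=q_0+K|\cdot|^2.$$
Invertibility and (6) follow by continuity, because the rescaling leaves Hessians unchanged.

To prove the support property, let $z$ be near $\bar z$, and put $x=\Theta^{-1}(z)$, $x_q=\Theta_q^{-1}(z)$. Both points lie on the ray through $z$. Since $s\ge s_q$, we have $|\Theta(x_q)|\ge|z|$, and therefore $|x_q|\ge|x|$. Thus
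$$s(x)=|z|/|x|\ge|z|/|x_q|=s_q(x_q).$$
By (5) and its analogue for $q$, we get $H(z)\ge H_q(z)$, with equality at $\bar z$.

*Step 2. A convex comparison function.* For $0<\varepsilon<1$ define
$$g=F+\varepsilon sD,\qquad G=g\circ\Theta^{-1},\qquad g(0)=0.$$
The function $g$ is Lipschitz, by (4) and the bound $D\le C|x|$. Put
$$R_i=f_i-\langle v_i,\cdot\rangle,\qquad\sigma(z,t)=\big(1-K|z|^2/t\big)^{1/2},\qquad E_i(z,t)=\sigma\cdot\big(R_i(z/\sigma)-t\big).$$
By (5), $s(x)=\sigma(z,H(z))$. The weight $s$ turns the linear part $\langle v_i,x\rangle$ into $\langle v_i,z\rangle$, so
$$G(z)=\max_i\Gamma_i(z,H(z)),\qquad\Gamma_i(z,t)=t+\varepsilon\langle v_i,z\rangle+\varepsilon E_i(z,t).$$

For $r=|z|$, the points $(z/r,H(z)/r^2)$ stay in a compact set on which $\sigma\ge s_0$. Near this set the functions $r^{-2}E_i(r\,\cdot,r^2\,\cdot)$ are bounded in $C^2$, because the functions $r^{-2}R_i(r\,\cdot)$ are bounded in $C^2$ on bounded sets. Hence at $(z,H(z))$ we have
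$$|\partial_tE_i|+|\partial_z^2E_i|+|z|\,|\partial_z\partial_tE_i|+|z|^2|\partial_t^2E_i|\le C.\tag{7}$$

For small $\varepsilon$ it follows that $\partial_t\Gamma_i>0$. So for $i\in I(\bar x)$, the function $\Gamma_i(z,H_q(z))$ is a support of $G$ at $\bar z$. By (6), (7) and the chain rule, its Hessian at $\bar z$ is at least $(1-C\varepsilon)\mathrm{Id}$. Fix $\varepsilon$ with $C\varepsilon\le\frac12$. Since $G\ge0=G(0)$, Lemma 2.2 shows that $G$ is strongly convex near $0$.

*Step 3. Equivalence of $f$ and $g$.* Call $J\subset I$ *free* if $0\notin\operatorname{conv}\{v_i:i\in J\}$. For each nonempty free $J$ choose $d_J$ with $\langle v_i,d_J\rangle\ge1$ for all $i\in J$. Put $d_\emptyset=0$.

For every $x$ and $\tau\ge0$, the set $J(x,\tau)=\{i:D_i(x)>\tau\}$ is free. Indeed, a multiplier supported in it would give $L_\lambda(x)>F(x)$, which is impossible. We may therefore define, by the formula of the Lovász extension [15],
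$$W_0(x)=\int_0^\infty d_{J(x,\tau)}\,d\tau.$$
The sets $J(x,\tau)$ and $J(x',\tau)$ differ only for $\tau$ in a set of measure at most $\sum_i|D_i(x)-D_i(x')|$. Hence $W_0$ is Lipschitz. Moreover,
$$|W_0|\le CD,\qquad\langle v_i,W_0(x)\rangle\ge D(x)\quad(i\in I(x)).$$

By (4), there is $C_1$ such that $|\langle\nabla s_q,W_0\rangle|/s\le C_1D/|x|$ whenever $q(x)=F(x)$. Put $M=2C_1$ and
$$W(x)=W_0(x)+MD(x)\frac{x}{|x|},\qquad W(0)=0.$$
This field is Lipschitz, and $|W|\le CD$. Denote its flow by $\varphi_\tau$. Points with $D=0$ are fixed by the flow.

Consider any other trajectory in a small ball $|x|\le\rho$. At almost every time, the derivative of a finite maximum equals the derivative of each active piece. For active $i$ and $q$ we have
$$\nabla f_i-\nabla q=v_i+O(|x|),\qquad\langle v_i,x\rangle=D+O(|x|^2).$$
Together with (4), these relations give, for small $\rho$,
$$\frac{\dot D}{D}\ge\frac12+\frac{MD}{|x|},\qquad\frac{|\dot s|}{s}\le\frac{MD}{|x|},\qquad|\dot F|\le C_2\rho D,\tag{8}$$
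where $C_2$ does not depend on $\rho$. In particular, the derivative of $sD$ is at least $sD/2$.

Put $\kappa=\varepsilon s_0/4$, and decrease $\rho$ so that $C_2\rho\le\kappa$. Then
$$\dot f\ge\kappa D,\qquad\dot g\ge\kappa D,\qquad|\dot x|\le CD.\tag{9}$$
Choose $T$ with $\kappa T\ge1$ and $e^{-T/2}\le2\kappa$. If $x$ is close enough to $0$, its trajectory stays in the ball for $|\tau|\le T$. By (8) and (9),
$$g(x)\le f(x)\le g(x)+D(x)\le g(\varphi_Tx),$$
$$f(\varphi_{-T}x)\le F(x)+\big(2C_2\rho+e^{-T/2}\big)D(x)\le g(x)\le f(x).$$

Hence there is a unique point $S(x)=\varphi_\tau x$ with $\tau\in[0,T]$ and $g(S(x))=f(x)$. Likewise there is a unique point $\tilde S(x)=\varphi_\tau x$ with $\tau\in[-T,0]$ and $f(\tilde S(x))=g(x)$. Both functions increase strictly along nonconstant trajectories, so $S$ and $\tilde S$ are mutually inverse near $0$.

Let $S(x)=\varphi_\tau x$, and let $x'$ be another point near $0$. The point $w=\varphi_\tau x'$ satisfies $|w-S(x)|\le C|x-x'|$, and it lies on the same trajectory as $S(x')$. By (9),
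$$|w-S(x')|\le C|g(w)-f(x')|\le C\big(|g(w)-g(S(x))|+|f(x)-f(x')|\big)\le C|x-x'|.$$
Thus $S$ is Lipschitz. The same argument applies to $\tilde S$. Consequently $\theta=\Theta\circ S$ is a bi-Lipschitz map between neighborhoods of $0$, and $f=G\circ\theta$.

*Step 4. Extension to $P$.* Extend $G$ from a small ball to a finite strongly convex function on $\mathbb R^n$. To do so, subtract a small multiple of $|z|^2$, take the supremum of the supporting affine functions on the ball, and add the multiple back. For small $t_0>0$, the map $\theta$ takes $\{f\le t_0\}$ onto $\{G\le t_0\}$. We keep $\theta$ on this set.

Let $O$, $t_1$ and $Y$ be given by Lemma 2.3(b). On $\overline O\cap\{f\ge t_0\}$, the function $f$ increases along $Y$ at a rate bounded away from zero. So each trajectory there runs from level $t_0$ to level $t_1$. The same holds for $G$ along the rays from $0$.

For $x\in O$ with $f(x)\ge t_0$, let $\pi(x)$ be the point of its trajectory at level $t_0$. Define $\theta(x)$ as the point of the ray through $\theta(\pi(x))$ at which $G$ equals $f(x)$. We obtain a bijection of $O$ onto $\{G<t_1\}$ with $G\circ\theta=f$.

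As in Step 3, the lower bounds on the rates imply that the point at which a trajectory or a ray meets a level depends in a locally Lipschitz way on the starting point and on the level. Hence $\theta$ and $\theta^{-1}$ are locally Lipschitz on each closed side of the level $t_0$. A segment joining the two sides meets this level, so both maps are locally Lipschitz everywhere. The map $\Phi=\theta^{-1}$ has the required properties. □

## 4 Differentiable Changes of Variables

We first show that in the differentiable case, too, the only obstruction is located at the minimizer. We use the maps
$$\Psi_w(z)=\frac{z}{1-w(z)}$$
with convex $w$. Such a map adds $w$ to the gauge in the inequality defining a star-shaped set; related projective transformations underlie radial duality [16].

Put $s=1-w(z)$, $x=\Psi_w(z)$ and $\hat h=\Psi_w'(z)h$. Differentiating the identity $sx=z$ twice, we find for any $C^2$ function $u$ and $g=u\circ\Psi_w$ that
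$$h=s\hat h-w'[h]\,x,\qquad g''[h]=u''[\hat h]+\frac{2w'[h]\,g'[h]+w''[h]\,\langle\nabla u(x),x\rangle}{s}.\tag{10}$$

**Lemma 4.1** *Let $x_*$ be the only stationary point in $P$. Let $\Phi_0$ be a $C^1$ diffeomorphism defined near $0$, of class $C^\infty$ outside $0$, with $\Phi_0(0)=x_*$. Suppose that there are $c,\mu>0$ such that, at each small $z\ne0$, every active piece $g=f_i\circ\Phi_0$ satisfies*
$$g''[h]+c\,g'[h]^2\ge\mu|h|^2\qquad(h\in\mathbb R^n).\tag{11}$$
*Then $f$ is $C^1$-convexifiable. If $\Phi_0\in C^\infty$ and (11) also holds at $z=0$, then $f$ is smoothly convexifiable by a $C^\infty$ diffeomorphism.*

*Proof* The Hessian of $e^{cg}$ is $ce^{cg}(g''+c\,g'^2)$. By Lemma 2.2, the function $e^{cf\circ\Phi_0}$ is strongly convex near $0$. The gradients of its active pieces are subgradients, so $\langle\nabla g(z),z\rangle>0$ for active $g$ and small $z\neq0$. Hence in Lemma 2.3(b) we may take $Y$, near $x_*$, to be the image under $\Phi_0$ of the field $z\mapsto z$.

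The flow $\varphi_\tau$ of $Y$, extended so as to fix $x_*$, is complete. By (3), every point of $O$ tends to $x_*$ as $\tau\to-\infty$. The formula
$$\Phi_1(z)=\varphi_\tau\big(\Phi_0(e^{-\tau}z)\big)$$
does not depend on $\tau$ once $\tau$ is large. It defines a diffeomorphism of $\mathbb R^n$ onto an open set containing $O$. This map equals $\Phi_0$ near $0$, is $C^\infty$ outside $0$, and takes rays to trajectories. In these coordinates $P$ is compact and star-shaped, and its active pieces $u=f_i\circ\Phi_1$ satisfy $\langle\nabla u(x),x\rangle>0$ for $x\ne0$.

Now apply $\Psi_w$ with $w=K|z|^2$. It is a smooth diffeomorphism of the ball $K|z|^2<1$ onto $\mathbb R^n$. Fix $\rho>0$ such that the active pieces $u$ satisfy (11) for $0<|x|\le\rho$.

On the part of $P$ where $|x|\ge\rho$, compactness gives $\kappa,L>0$, independent of $K$, such that every active piece satisfies
$$\langle\nabla u,x\rangle\ge\kappa,\qquad\|\nabla^2u\|\le L,\qquad\operatorname{dist}(\hat h,\mathbb Rx)\ge\kappa|\hat h|\quad\text{if }u'[\hat h]=0.$$
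Let $g=u\circ\Psi_w$ and $g'[h]=0$. Then (10) gives $|h|\ge\kappa s|\hat h|$ and
$$g''[h]\ge(2\kappa^3Ks-L)|\hat h|^2.$$
Since $1-s=Ks^2|x|^2$ and $x$ is bounded, $Ks\to\infty$ uniformly as $K\to\infty$. Fix $K$ so that the last coefficient is positive. By compactness, (11) holds on this part of $P$ with new constants.

For $0<|x|\le\rho$, the term of (10) containing $w''$ is nonnegative, and $|\hat h|$ is comparable to $|h|$. The mixed term is at most $C|h|\,|g'[h]|$ in absolute value, so it is absorbed by increasing $c$. Thus (11) holds here as well. In the smooth case this argument includes $x=0$.

Put $\Phi=\Phi_1\circ\Psi_w$ and $Q=\Phi^{-1}(P)$. With a smaller $\mu$, inequality (11) persists near each point of $Q\setminus\{0\}$. By Lemma 2.2, $e^{cf\circ\Phi}$ is convex near every point of its sublevel set $Q$. Hence $Q$ is locally convex. A closed, connected, locally convex subset of $\mathbb R^n$ is convex by the Tietze–Nakajima theorem [17]. Another application of Lemma 2.2 gives strong convexity on $Q$. □

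**Theorem 4.1** *The function $f$ is smoothly convexifiable if and only if it has exactly one stationary point in $P$ and condition (M) holds there. In this case $\Phi$ can be chosen of class $C^\infty$.*

*Proof* Let $f$ be smoothly convexifiable. Uniqueness follows from Lemma 2.3(a). After an affine change of $z$ we have
$$\Phi(z)=x_*+z+\tfrac12B[z]+o(|z|^2).$$
For $i\in I_*$, the Hessian of $e^{cf_i\circ\Phi}$ at $0$ is a positive multiple of
$$A_i+\langle v_i,B\rangle+c\,v_iv_i^{\mathsf T}.\tag{12}$$
Lemma 2.1 with $T_i=v_i^\perp$ gives (M).

Conversely, (M), Lemma 2.1 and Finsler's lemma provide $B$ and $c$ for which all the matrices (12) are positive definite. Apply Lemma 4.1 to $\Phi_0(z)=x_*+z+\frac12B[z]$. □

If the second derivatives of $\Phi$ are allowed to be singular, only the subspace $U$ matters.

**Theorem 4.2**

(a) *If $x_*$ is the only stationary point in $P$ and (M$_U$) holds, then $f$ is $C^1$-convexifiable.*

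(b) *Suppose that the vectors $v_i$, $i\in I_0$, are distinct vertices of their convex hull. Then the converse of (a) holds.*

(c) *Under the assumption of (b), let $V\ne\{0\}$. Suppose that some matrix multiplier with ranges in $U$ has $\sum\operatorname{tr}(A_iX_i)<0$. Then $f$ is not quasiconvex near $x_*$ in any $C^1$ coordinates.*

*Proof* Let $x_*=0$ and $f(0)=0$. We write points as $(y,\xi)\in V\times U$ and denote the $V$-component of $h$ by $h_V$.

(a) Take $B$ from Lemma 2.1 with $T_i=U$, and add to $B[h]$ a large multiple of $|h|^2d$, where $d$ is given by (2). Make the substitution $x\mapsto x+\frac12B[x]$. We may then assume that $A_i$ is positive definite on $U$ for $i\in I_0$, and on $\mathbb R^n$ for $i\in I_*\setminus I_0$.

For large $K$, all the functions $f_i+K|y|^2$, $i\in I_*$, are strongly convex near $0$. Introduce the convex function
$$\omega(y,\xi)=\big(|y|^2+|\xi|^4\big)^{1/2}.$$
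Strong convexity and (2) give $c_0>0$ such that, near $0$,
$$f(x)\ge2c_0\,\omega(x),\qquad\langle\nabla f_i(x),x\rangle\ge f(x)-K|y|^2\ge c_0\,\omega(x)\quad(i\in I(x)).\tag{13}$$

Take $\Phi_0=\Psi_w$ with $w=M\omega$, where $M$ is chosen below. The function $\omega$ is Lipschitz near $0$ and smooth outside $0$. Hence $\Phi_0$ is a local $C^1$ diffeomorphism with $\Phi_0'(0)=\mathrm{Id}$.

For $z=(y,\xi)\ne0$ put $a=y/\omega(z)$, so that $|\xi|^2/\omega(z)=(1-|a|^2)^{1/2}$. Differentiating $\omega^2$ twice gives
$$\omega\,\omega''[h]=|h_V|^2-\langle a,h_V\rangle^2+o(1)|h|^2\qquad(z\to0).$$
By (10) and (13), an active piece $g=f_i\circ\Phi_0$ therefore satisfies
$$g''[h]\ge A_i[h]+c_0M\big(|h_V|^2-\langle a,h_V\rangle^2\big)-CM|h|\,|g'[h]|-o(1)|h|^2.\tag{14}$$
Also $g'[h]=\langle v_i,h\rangle+o(1)|h|$.

Let $i\in I_0$. Compare the first inequality of (13) with $f_i(x)\le\langle v_i,x\rangle+C|x|^2$. We find that, for small $z$, the vector $a$ lies in the compact set
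$$\big\{a\in V:\ |a|\le1,\ \langle v_i,a\rangle+C(1-|a|^2)^{1/2}\ge c_0\big\},$$
where $C$ does not depend on $M$. On this set consider the nonnegative expression
$$p(a,h)=|h_V|^2-\langle a,h_V\rangle^2+\langle v_i,h\rangle^2.$$
It vanishes only when $h\in U$. Indeed, if $h_V\ne0$ and the first two terms cancel, then $|a|=1$ and $h_V$ is parallel to $a$, so $\langle v_i,h\rangle\ne0$.

By compactness we can fix $M$ such that $A_i[h]+c_0Mp(a,h)$ is uniformly positive definite in $h$. Then (14) implies (11) for large $c$. For $i\in I_*\setminus I_0$, inequality (11) follows from (14) directly. Lemma 4.1 completes the proof of (a).

(b), (c) Uniqueness of the stationary point in (b) follows from Lemma 2.3(a). We may assume that $U\ne\{0\}$. Let $\Phi$ be a local $C^1$ diffeomorphism, normalized so that $\Phi(0)=0$ and $\Phi'(0)=\mathrm{Id}$. Put $G=(e^{cf\circ\Phi}-1)/c$.

In case (b), $G$ is strongly convex near $0$ with some modulus $\mu>0$. In case (c), suppose to the contrary that $G$ is quasiconvex near $0$, and put $\mu=0$. In both cases $G$ is quasiconvex and
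$$G\Big(\frac{z+z'}2\Big)\le\max\{G(z),G(z')\}-\frac\mu8|z-z'|^2.\tag{15}$$
It suffices to prove that every matrix multiplier with ranges in $U$ satisfies
$$\sum\operatorname{tr}(A_iX_i)\ge\mu\sum\operatorname{tr}X_i.\tag{16}$$

By the implicit function theorem, there is a $C^1$ map $b$ from a neighborhood of $0$ in $U$ to $V$ with $b(0)=0$, $b'(0)=0$ and $\Phi(b(\xi),\xi)\in U$. Put
$$b_r(\xi)=r^{-2}b(r\xi),\qquad G_r(y,\xi)=r^{-2}G\big(b(r\xi)+r^2y,\ r\xi\big).$$
Since $\Phi'$ is continuous,
$$\Phi\big(b(r\xi)+r^2y,\ r\xi\big)=\big(r^2y+o(r^2),\ r\xi+o(r)\big)$$
uniformly for bounded $y$ and $\xi$.

By (2), we can choose a full-dimensional simplex $\Sigma\subset U$ on which $\langle v_j,\xi\rangle<0$ for all $j\in I_*\setminus I_0$. Then, uniformly for $\xi\in\Sigma$ and bounded $y$,
$$G_r(y,\xi)\to G_0(y,\xi)=\max_{i\in I_0}\Big(\langle v_i,y\rangle+\tfrac12A_i[\xi]\Big)\qquad(r\to0).$$

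If $V=\{0\}$, we are in case (b) and $I_0$ has one element. Strong convexity passes to the limit $G_0$ and gives (16). Now let $V\ne\{0\}$. Then $v_i\ne0$ for $i\in I_0$, because $0$ is in the relative interior of the convex hull of these vectors.

Let $\ell_r$ be the affine map which agrees with $b_r$ at the vertices of $\Sigma$, and put $\beta_r=b_r-\ell_r$. We claim that $\beta_r$ is bounded on $\Sigma$, uniformly for small $r$. Quasiconvexity of $G$, applied to the points over the vertices, gives $G_r(-\beta_r(\xi),\xi)\le C$. Also $G_r(0,\xi)\le C$. So $G_r(\cdot,\xi)\le C$ on the segment from $0$ to $-\beta_r(\xi)$. By (2), $G_0>C+1$ on some sphere $|y|=R$. For small $r$ the segment cannot reach this sphere, which proves the claim.

Fix $i\in I_0$. Since $v_i$ is a vertex and differs from the other gradients, there is $y_i\in V$ for which $\langle v_i,y_i\rangle$ exceeds every other $\langle v_j,y_i\rangle$, $j\in I_0$, by any prescribed margin. For $\xi\pm h\in\Sigma$ put
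$$y_\pm=y_i-\frac{A_i[\xi\pm h]}{2|v_i|^2}\,v_i.$$
If the margin is large enough, then $G_0(y_\pm,\xi\pm h)=\langle v_i,y_i\rangle$ for all such $\xi$ and $h$.

Write $\delta_h\beta(\xi)=\beta(\xi+h)+\beta(\xi-h)-2\beta(\xi)$. Apply (15) to the two points represented by $(y_\pm,\xi\pm h)$ in the definition of $G_r$. Their distance is at least $2r|h|$, and their midpoint is represented by
$$\Big(\tfrac12\big(y_++y_-+\delta_h\beta_r(\xi)\big),\ \xi\Big).$$
Bounding $G_0$ at this point from below by its $i$-th piece, we obtain
$$\langle v_i,\delta_h\beta_r(\xi)\rangle\le A_i[h]-\mu|h|^2+o(1)\qquad(r\to0),\tag{17}$$
uniformly in $\xi$ and $h$.

Finally, write $X_i=\sum_lh_{il}h_{il}^{\mathsf T}$ with $h_{il}\in U$. Let $\chi\ge0$ be a smooth function on $U$ with integral $1$ and support in the interior of $\Sigma$. For small $\tau>0$, take $h=\tau h_{il}$ in (17), integrate against $\chi$, and sum over $i$ and $l$. The left-hand side becomes the integral over $\Sigma$ of the scalar product of $\beta_r$ with
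$$\sum_{i,l}\big(\delta_{\tau h_{il}}\chi\big)v_i=\tau^2\sum_i\operatorname{tr}(X_i\nabla^2\chi)\,v_i+O(\tau^4)=O(\tau^4).$$
The last equality is the multiplier equation. Since $\beta_r$ is uniformly bounded, letting $r\to0$ gives
$$-C\tau^4\le\tau^2\Big(\sum\operatorname{tr}(A_iX_i)-\mu\sum\operatorname{tr}X_i\Big).$$
Dividing by $\tau^2$ and letting $\tau\to0$ proves (16). □

The classical strong second-order condition [18] reads as follows.

- **(S)** For every $\lambda\in\Lambda$, the matrix $\sum\lambda_iA_i$ is positive definite on $\{h:\langle v_i,h\rangle=0\text{ whenever }\lambda_i>0\}$.

**Corollary 4.1** *Let $x_*$ be the only stationary point in $P$, and let $\Lambda$ be a simplex, for instance a single point. Then $f$ is smoothly convexifiable if and only if (S) holds.*

*Proof* The choice $X_i=\lambda_ihh^{\mathsf T}$ shows that (M) implies (S).

Conversely, the vertices $\lambda^k$ of $\Lambda$ are linearly independent. For a matrix multiplier and any $h$, the vector $(X_i[h])_i$ is a nonnegative combination of them. The coefficients depend linearly on this vector, so they are positive semidefinite quadratic forms $Z_k[h]$. Thus $X_i=\sum_k\lambda_i^kZ_k$. If $X_iv_i=0$, then $Z_kv_i=0$ whenever $\lambda_i^k>0$. Hence (S) implies (M), and Theorem 4.1 applies. □

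## 5 Minimization Method

The coordinates of Theorem 4.1 depend on the unknown minimizer. For computation it is enough to find a quadratic change of variables at each iterate.

Suppose that $x_k\in P$ has been obtained. In this section, up to the end of the proof of Theorem 5.1, $a_i$, $v_i$ and $A_i$ are evaluated at $x_k$. Find a quadratic map $B$ and a number $c>0$ which minimize $\|B\|+c$ subject to
$$H_i:=A_i+\langle v_i,B\rangle+c\,v_iv_i^{\mathsf T}+c|a_i|\,\mathrm{Id}\succeq c^{-1}\mathrm{Id}\qquad(i\in I).\tag{18}$$
This is a convex semidefinite problem. With $\psi(t)=(e^{ct}-1)/c$, define
$$\phi_k(z)=\max_{i\in I}\Big(\psi(a_i)+e^{ca_i}\big(\langle v_i,z\rangle+\tfrac12H_i[z]\big)\Big),\qquad z_k=\operatorname*{argmin}_z\phi_k(z).$$
Let $x_{k+1}$ minimize $f$ on the arc
$$x_k+\alpha z_k+\tfrac{\alpha^2}2B[z_k],\qquad0\le\alpha\le1.$$
The subproblem for $z_k$ has the same form as in [2].

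**Theorem 5.1** *Let $f$ be smoothly convexifiable. Then the method is well defined, $x_k\to x_*$, and $|x_{k+1}-x_*|=o(|x_k-x_*|)$.*

*Proof* Constraint (18) is strictly feasible at every point of $P$. At $x_*$, take $B$ from (12) and a large $c$. At a nonstationary point, take $B[h]=M|h|^2e$, where $\langle v_i,e\rangle>0$ for the active indices, and choose first $M$ and then $c$ large. Strict feasibility persists at nearby points.

By compactness of $P$, the chosen $B$ and $c$ are uniformly bounded, and by (18) so is $c^{-1}$. Hence the models $\phi_k$ are strongly convex with a common modulus $m$ and uniformly Lipschitz on bounded sets. Since $\phi_k(0)=0$, the vectors $z_k$ are bounded.

Put $g_k(z)=\psi\big(f(x_k+z+\frac12B[z])-f(x_k)\big)$. The pieces of $\phi_k$ differ from the second-order Taylor polynomials of the pieces of $g_k$ by $O(|a_i||z|^2)$. An index attaining either maximum has $a_i=O(|z|)$. Therefore, uniformly in $k$,
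$$g_k(z)-\phi_k(z)=o(|z|^2)\qquad(z\to0).\tag{19}$$

We have $\phi_k(\alpha z_k)\le-\alpha m|z_k|^2/2$ for $\alpha\in[0,1]$. If $|z_k|$ were bounded away from zero along a subsequence, then (19) with a fixed small $\alpha$ would give infinitely many decreases of $f$ by a fixed amount. This is impossible, so $z_k\to0$ and $\min\phi_k\to0$.

Suppose that a limit point of $\{x_k\}$ is not stationary, and let $e$ be a direction in which $f$ has a negative derivative there. By (19), $\limsup\phi_k(\alpha e)<0$ along the corresponding subsequence for a small fixed $\alpha$. This contradicts $\min\phi_k\to0$. Hence $x_k\to x_*$.

Let $r_k=|x_k-x_*|$. For large $k$ there is $z_k^*=O(r_k)$ with $x_k+z_k^*+\frac12B[z_k^*]=x_*$. This point minimizes $g_k$. Strong convexity of $\phi_k$ and (19) give
$$\big(g_k(z_k)-g_k(z_k^*)\big)+\frac m2|z_k-z_k^*|^2\le o\big(|z_k|^2+r_k^2\big).$$
Both terms on the left are nonnegative. It follows first that $z_k=O(r_k)$, and then that $f(x_{k+1})-f(x_*)=o(r_k^2)$. Quadratic growth gives $r_{k+1}=o(r_k)$. □

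**Remark 5.1** The final estimate follows the usual argument for convex pieces; compare [4]. Local superlinear convergence under quadratic growth was obtained in [19], with subproblems that may be nonconvex.

**Example 5.1** Let $e_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$, with indices taken modulo $5$. Consider
$$f(y,\xi)=\max_{j}\Big(\langle e_j,y\rangle+\langle e_j,\xi\rangle^2\Big)-\frac{|\xi|^2}6,\qquad y,\xi\in\mathbb R^2.$$
At the origin $v_j=(e_j,0)$, and $U$ is the $\xi$-plane.

The vertices of $\Lambda$ put weight $1/\sqrt5$ on an index $j$ and divide the rest equally between $j+2$ and $j+3$. For each vertex, the least eigenvalue of $\sum\lambda_je_je_j^{\mathsf T}$ is $(3-\sqrt5)/4>1/6$. So every $L_\lambda$, $\lambda\in\Lambda$, is a positive definite form in $\xi$. The gradients in the support of any multiplier span $V$, and therefore (S) holds.

The inequalities $f\ge L_\lambda$ and $f\ge|y|\cos\frac\pi5-|\xi|^2/6$ show that $f$ is bounded below by a positive multiple of $|y|+|\xi|^2$. At any stationary point the coefficients of the active gradients belong to $\Lambda$. This forces $\xi=0$ and $f=L_\lambda=0$. Thus the origin is the only stationary point, and by Theorem 3.1 the function $f$ is Lipschitz convexifiable on each sublevel set above its minimum.

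Now let $h_j=(0,e_j^\perp)$, where $e_j^\perp$ is $e_j$ rotated by a right angle, and put $X_j=h_jh_j^{\mathsf T}$. As a function of the angle of $e_j$, the vector $\langle e_j^\perp,\xi\rangle^2e_j$ contains only harmonics of orders $1$ and $3$. Its sum over the pentagon is therefore zero, so $(X_j)$ is a matrix multiplier. However,
$$\sum_j\operatorname{tr}(A_jX_j)=-\frac53.$$
By Theorem 4.2(c), $f$ is not quasiconvex near the origin in any $C^1$ coordinates. The difference between (S) and (M) seen here corresponds to the difference between the smallest and the largest operator systems over a nonsimplicial cone [20].

**Example 5.2** Let $f(x)=\max\{|x^1|,|x^2|\}-|x|^2+|x|^4$ on $\mathbb R^2$. This function is coercive and positive outside the origin, and its small sublevel sets contain no other stationary point. Since $U=\{0\}$, it is $C^1$-convexifiable on these sets by Theorem 4.2(a).

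The multiplier with equal weights on the two pieces containing $\pm x^1$ violates (S), and hence (M), in the direction $(0,1)$. So $f$ is not smoothly convexifiable.

## 6 Conclusions

For a maximum of finitely many $C^2$ functions on a bounded sublevel set, a single stationary point together with quadratic growth is equivalent to strong convexity in bi-Lipschitz coordinates. Differentiable coordinates require more, and in degenerate problems even the strong second-order condition for all ordinary multipliers is not enough. Matrix multipliers describe exactly the functions whose active pieces can be made positive definite by a smooth change of variables and an exponential rescaling. For these functions, the method of Sect. 5 converges superlinearly without knowledge of the global coordinates.

Two questions remain open. One is the exact $C^1$ criterion when some gradients carrying multipliers coincide or are not vertices. The other is the extension of Theorem 3.1 to infinitely many pieces.
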